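\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dhat}{\widehat{\delta}}
\newcommand{\et}{\epsilon_{\mathrm{time}}}
\newcommand{\er}{\epsilon_{\mathrm{RR}}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ks}{\mathsf{K}}

\title{\bf Minimax Uniform Estimation of the Survivor Function from Locally Private Data under Arbitrary Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A right-censored record can be made locally differentially private by adding noise to its time and randomly flipping its event indicator. For Laplace noise, Xiong, Chen and Fan (2026) estimate the survivor function from such records at the uniform rate $(\log n/n)^{r/(2r+3)}$, provided the event sub-density and the at-risk function both have $r$ derivatives. We show that the same data allow the faster rate $(\log n/n)^{(r+1)/(2r+5)}$, which raises the exponent from $2/7$ to $1/3$ when $r=2$. Our estimator adapts to $r$, extends to every ordinary smooth noise of order above $1/2$, and requires no regularity of the censoring distribution, which is unknown and may be discrete. For Laplace noise we prove a matching lower bound. It holds uniformly over bounded privacy budgets and identifies $n\epsilon_{\mathrm{time}}^{3}\epsilon_{\mathrm{RR}}^{2}$ as the effective sample size. For fixed budgets we also determine the exact constant of the minimax risk, both globally and near every distribution in the model.

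\medskip
\noindent\textbf{Keywords:} censoring; deconvolution; exact constant; local differential privacy; minimax risk; survival analysis.
\end{abstract}

\section{Introduction}

The time at which a patient leaves a study, and whether the patient left because of the event of interest, are both confidential. Under local differential privacy (LDP), these two items are randomized before anyone else sees them. A simple way to do this is to add noise to the logarithm of the time and to apply the randomized response of \citet{warner} to the indicator. The released file keeps the usual format of survival data. An analyst who receives it needs to know how accurately the survival curve can be recovered, and a data holder needs to know how that accuracy depends on the privacy budgets.

Several privacy models have been studied for censored data. \citet{egea} privatize the indicators alone, and \citet{hung} estimate cumulative hazards under federated privacy. The work closest to ours is \citet{xiong}, who privatize both items as above and insert deconvolution kernel estimators into the Nelson--Aalen formula. For Laplace noise of scale $b$, their Theorem~1 bounds the uniform error by $O_p\{(b^4\log n/n)^{r/(2r+3)}\}$. It assumes $r\ge2$ derivatives for the event sub-density and for the at-risk function. The censoring distribution must therefore be smooth, which rules out censoring at scheduled visits. No lower bound is given.

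The question also belongs to the literature on measurement error. Without censoring, deconvolution of a distribution function was studied by \citet{fan}, \citet{hall} and \citet{dattner}, and uniform rates for densities were obtained by \citet{lounici}. From that work one expects to benefit from the extra derivative that a distribution function has over its density. Censoring makes the problem nonlinear: the hazard is seen only after multiplication by an unknown at-risk function, whose jumps the noise conceals. \citet{comte} estimate the hazard from censored noisy times through a least squares contrast, and bound its integrated squared error. Exact constants for uniform loss go back to \citet{kor}, \citet{donoho} and \citet{kn}, who treat regression, white noise and density models.

In this paper we determine the minimax uniform risk for the release of \citet{xiong}. We assume H\"older smoothness $s$ of the survivor function only; their conditions give $s=r+1$. Theorem~\ref{th1} attains the rate $(\log n/n)^{s/(2s+3)}$ for Laplace noise without knowledge of $s$, and gives the corresponding rate for other ordinary smooth noise. Theorem~\ref{th2} shows that the Laplace rate is optimal, including its logarithm and its dependence on both budgets. Theorem~\ref{th3} gives the exact constant. The estimator localizes a least squares equation of the kind used by \citet{comte}, estimates its coefficients without bias in the manner of \citet{sc} and \citet{dfc}, and selects a mesh by the method of \citet{lepski}. Our main device is to use one partition of unity both to weight the local fits and to join them. The error caused by irregular censoring in a cell is then proportional to the decrease of the at-risk function across that cell, and these decreases have a bounded sum.

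Section~\ref{sec:method} presents the model, the estimator and the results. Section~\ref{sec:disc} discusses their scope. All proofs are in the Supplementary Materials.

\section{Methodology}\label{sec:method}

\subsection{Preliminaries on Locally Private Survival Data}

Let $T$ and $C$ be the logarithms of the event and censoring times, and put $Y=\min(T,C)$ and $\delta=I(T\le C)$. After an affine change of scale, the evaluation window is $[0,1]$ and the release domain is $[0,\Delta]$ with $\Delta\ge1$. Thus $T>0$ and $0\le C\le\Delta$. Write
\[
S(t)=\Pr(T>t),\qquad G(t)=\Pr(C\ge t),\qquad H(t)=\Pr(Y\ge t),
\]
and let $\Lambda=-\log S$ and $\lambda=\Lambda'$. The supremum norm on $[0,1]$ is denoted by $\|\cdot\|$.

\begin{definition}
A randomization $Q$ of a single record is $\epsilon$-LDP if $Q(A\mid w)\le e^{\epsilon}Q(A\mid w')$ for all records $w,w'$ and all measurable $A$.
\end{definition}

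We observe $n$ independent copies of $(Y^*,\delta^*)$, where
\begin{equation}\label{mech}
Y^*=Y+e,\qquad \Pr(\delta^*=1\mid T,C)=p_\delta .
\end{equation}
The density $f_e$ of $e$ and the distinct probabilities $p_0,p_1\in(0,1)$ are known. The \emph{Laplace release} uses
\[
f_e(x)=\frac{e^{-|x|/b}}{2b},\qquad b=\frac{\Delta}{\et},\qquad p_0=1-p_1=\frac1{1+e^{\er}},
\]
and is $(\et+\er)$-LDP. As in \citet{xiong}, set $\dhat(z)=(z-p_0)/(p_1-p_0)$ and $\dhat=\dhat(\delta^*)$. Then $\E(\dhat\mid T,C)=\delta$ and $|\dhat|\le1/\kappa$, where $\kappa=|p_1-p_0|$.

\subsection{Proposed Estimation of the Survivor Function}

Let $\varphi_e$ be the characteristic function of $e$. For $w\in C_c^\infty(\R)$ define
\[
Dw(y)=\frac1{2\pi}\int e^{\mathrm iuy}\,\frac{\widetilde w(u)}{\varphi_e(u)}\,du,
\qquad \widetilde w(u)=\int e^{-\mathrm iuy}w(y)\,dy .
\]
Then $\E Dw(y+e)=w(y)$. For Laplace noise, $Dw=w-b^2w''$. Under independent censoring, every $w$ supported in $[0,1]$ satisfies
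\begin{equation}\label{moment}
\E\{\dhat\,Dw(Y^*)\}=\int wH\lambda .
\end{equation}
We solve these equations locally for a polynomial approximation of $\lambda$.

Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\chi(u-k)=1$, so that $\int\chi=1$. Fix a degree $d\ge2$. Let $U$ be the column vector of orthonormal polynomials of degrees $0,\dots,d$ for the weight $\chi$, with entry $0$ equal to the constant $1$. For a mesh $g=1/m$ with integer $m\ge2$, put
\[
x_k=kg,\qquad I_k=[x_{k-1},x_{k+1}],\qquad \chi_k(x)=\chi(x/g-k),\qquad U_k(x)=U(x/g-k).
\]
Fix $\varsigma\in C_c^\infty(\R)$ equal to $1$ on the release domain, and let $\Psi_k(y)=\varsigma(y)g^{-1}\int_{-\infty}^y\chi_kU_kU_k^\top$. For $1\le k<m$, the averages
\[
\widehat a_k=\frac1n\sum_{i=1}^n\dhat_i\,D(\chi_kU_k)(Y_i^*),\qquad
\check B_k=\frac1n\sum_{i=1}^nD\Psi_k(Y_i^*)
\]
have, by \eqref{moment} and Fubini's theorem, the expectations
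\[
a_k=\int\chi_kU_kH\lambda,\qquad B_k=\frac1g\int\chi_kU_kU_k^\top H .
\]
Given a lower bound $\eta$ for $H(1)$, obtain $\widehat B_k$ by truncating the eigenvalues of $\check B_k$ to $[\eta,1]$. Set $\widehat\lambda_k=g^{-1}U_k^\top\widehat B_k^{-1}\widehat a_k$, with $\widehat\lambda_0=\widehat\lambda_1$ and $\widehat\lambda_m=\widehat\lambda_{m-1}$. Define
\begin{equation}\label{est}
\widehat\Lambda_g(t)=\int_0^t\sum_{k=0}^m\chi_k\widehat\lambda_k,\qquad
\widehat S_g=\min\{2,\exp(-\widehat\Lambda_g)\}.
\end{equation}
The cap at $2$ is convenient for the proofs. Any final estimate can be truncated to $[0,1]$ without increasing its error.

To select the mesh, take $\beta,c_e,\bar f$ from Assumption~\ref{as2} below and put
\[
N=n\kappa^2c_e^2/\bar f,\qquad \sigma_g=(Ng^{2\beta-1})^{-1/2},\qquad \tau_g=\sigma_g\sqrt{\log N}.
\]
For $N\ge3$, call $g$ \emph{admissible} if $\tau_g\le g$. Let $\mathcal G$ be the set of admissible meshes of the form $2^{-j}$. Our estimator is $\widehat S=\widehat S_{\widehat g}$, where, for a constant $c_*$,
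\begin{equation}\label{lep}
\widehat g=\max\bigl\{g\in\mathcal G:\ \|\widehat\Lambda_g-\widehat\Lambda_{g'}\|\le4c_*\tau_{g'}\text{ for all }g'\in\mathcal G\text{ with }g'\le g\bigr\}.
\end{equation}
If $N<3$ or $\mathcal G$ is empty, take $\widehat S=1$.

\subsection{Risk Bounds and Asymptotic Properties}

For $s\ge1$ let $\ell=\lceil s\rceil-1$, and write
\[
[f]_s=\sup_{x\ne y}\frac{|f^{(\ell)}(x)-f^{(\ell)}(y)|}{|x-y|^{s-\ell}}
\]
for the H\"older seminorm over the domain of $f$. For $S$ and $\Lambda$ this domain is $[0,1]$.

\begin{assumption}\label{as1}
$T$ and $C$ are independent, and $e$ is independent of $(T,C,\delta^*)$.
\end{assumption}

\begin{assumption}\label{as2}
For some $\beta>1/2$ and $c_e>0$, $|\varphi_e(u)|\ge c_e(1+|u|)^{-\beta}$ for all $u$. The density of $Y^*$ is bounded by a constant $\bar f\ge c_e$.
\end{assumption}

\begin{assumption}\label{as3}
For some $s\ge1$, $L>0$ and $\eta\in(0,1)$, we have $[S]_s\le L$ and $H(1)\ge\eta$.
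\end{assumption}

The inequality $\bar f\ge c_e$ can always be arranged by enlarging $\bar f$. Laplace noise satisfies Assumption~\ref{as2} with $\beta=2$, $c_e=(1+b)^{-2}$ and $\bar f=1/(2b)$. Assumption~\ref{as3} restricts the censoring distribution only through the fraction still at risk at the end of the window. Let $\Pc=\Pc(s,L,\eta)$ be the set of laws $P$ of independent pairs $(T,C)$ that satisfy it. The minimax risk is
\[
\mathcal M_n=\inf_{\widetilde S}\sup_{P\in\Pc}\E_P\|\widetilde S-S\|,
\]
where $\widetilde S$ ranges over all estimators based on the released data.

\begin{theorem}[Uniform Rate]\label{th1}
There is a constant $c_*$, depending only on $(\beta,\eta,\Delta,d,\chi)$, with the following property. Under Assumptions~\ref{as1}--\ref{as3}, for every $s\in[1,d+2]$, $L>0$ and $N\ge3$,
\[
\E\|\widehat S-S\|\le c\Bigl(\frac{\log N}{N}\Bigr)^{s/(2s+2\beta-1)},
\]
where $c$ depends only on $(s,L,\beta,\eta,\Delta,d,\chi)$.
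\end{theorem}

\begin{theorem}[Optimality in the Sample Size and the Budgets]\label{th2}
Consider the Laplace release with $0<\et,\er\le\bar\epsilon$, and let $N_*=n\et^3\er^2$. For all $s\ge1$ and $n\ge1$,
\[
\mathcal M_n\asymp\min\Bigl\{1,\Bigl(\frac{\log(3+N_*)}{N_*}\Bigr)^{s/(2s+3)}\Bigr\},
\]
with constants depending only on $(s,L,\eta,\Delta,\bar\epsilon)$.
\end{theorem}

To state the exact constant, let $q(y,z)$ be the density of $(Y^*,\delta^*)$, and define
\[
v(y)=\sum_{z=0}^1\dhat(z)^2q(y,z),\qquad V(P)=b^4\sup_{0\le t\le1}\frac{v(t)}{G(t)^2}.
\]
Let $A_s=\sup\{F'(0):F\colon\R\to\R,\ \|F\|_2\le1,\ [F']_s\le1\}$. This number is finite and positive by Lemma~\ref{rec}. Put
\[
\psi_n(P)=A_sL^{3/(2s+3)}\Bigl\{\frac{2V(P)\log n}{(2s+3)n}\Bigr\}^{s/(2s+3)}.
\]

\begin{theorem}[Exact Minimax Risk]\label{th3}
Consider the Laplace release with fixed budgets, and let $s>1$.
\begin{enumerate}
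\item[(i)] There is an estimator $\widehat S^\sharp$, constructed from $(s,L,\eta)$ and the parameters of the release, such that
\[
\limsup_{n\to\infty}\ \sup_{P\in\Pc}\frac{\E_P\|\widehat S^\sharp-S\|}{\psi_n(P)}\le1 .
\]
\item[(ii)] For every $P_0\in\Pc$ and every total variation neighbourhood $\mathcal U$ of $P_0$ in $\Pc$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde S}\sup_{P\in\mathcal U}\frac{\E_P\|\widetilde S-S\|}{\psi_n(P_0)}\ge1 .
\]
\end{enumerate}
In particular, $\mathcal M_n=\{1+o(1)\}\sup_{P\in\Pc}\psi_n(P)$.
\end{theorem}

The theorem of \citet{xiong} requires $\beta\ge1$. The additional range $1/2<\beta<1$ in Theorem~\ref{th1} contains private mechanisms, and these bring the rate arbitrarily close to $n^{-1/2}$ within the format \eqref{mech}.

\begin{proposition}\label{prop}
For every $\et>0$ and integer $k\ge1$, there is a bounded density $f_e$ for which $Y+e$ is $\et$-LDP and Assumption~\ref{as2} holds with $2\beta-1=1/(k+1)$. With this noise and fixed $p_0,p_1$, the bound of Theorem~\ref{th1} is $O\{(\log n/n)^{s/(2s+1/(k+1))}\}$.
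\end{proposition}

\begin{remark}
If the event sub-density $H\lambda$ and the function $H\ge\eta$ have $r$ bounded derivatives, then so does $\lambda$, and we may take $s=r+1$. At its best bandwidth, Theorem~1 of \citet{xiong} has exponent $r/(2r+2\beta-1)$. Ours is $(r+1)/(2r+2\beta+1)$, which is strictly larger for every $r$ and $\beta$. Their window may begin inside the release domain, and their proof then integrates the hazard from the left end of the window. The proof of our Theorem~\ref{th1} covers this case unchanged, with target $S(t)/S(0)$, because it uses nothing outside $[0,1]$ except the boundedness of $Y$.
\end{remark}

\begin{remark}
By Theorem~\ref{th2}, the number of records needed for a small risk $\alpha$ is of order
\[
\et^{-3}\,\er^{-2}\,\alpha^{-2-3/s}\log(1/\alpha).
\]
The power of $\et$ is three, whereas the bound of \citet{xiong} suggests four. The difference arises because the density of $Y^*$ is at most $1/(2b)$. The exact constant agrees: as both budgets tend to zero, $V(P)\sim\Delta^3/\{2G(1)^2\et^3\er^2\}$. In that limit, halving $\et$ multiplies the required sample size by eight, and a given total budget is best divided in the ratio $\et:\er=3:2$.
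\end{remark}

\section{Discussion and Conclusion}\label{sec:disc}

For the Laplace release, the uniform risk is now known up to a factor $1+o(1)$ when $s>1$. The lower bound in Theorem~\ref{th2} uses censoring laws with a density on $[0,1)$, while the upper bound allows atoms and singular parts. Irregular censoring thus has no effect on the rate. It enters the constant only through $v/G^2$.

The results have three limitations. First, the lower bounds concern the Laplace release and not all private protocols. Adding Laplace noise to observations is known to be suboptimal for density estimation \citep{djw}, and hierarchical protocols estimate uncensored distribution functions at nearly parametric rates \citep{cormode,liu}. Our lower bounds apply to an analyst who is given data in this form, and Proposition~\ref{prop} shows what a change of noise can gain. Second, the estimator attaining the exact constant uses $s$ and $L$; we prove adaptation only for the rate. Third, this study is theoretical, and the threshold $c_*$ would need numerical calibration before practical use.

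\begin{thebibliography}{99}\small
\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Comte et~al.(2017)]{comte} Comte, F., Mabon, G. and Samson, A. (2017). Spline regression for hazard rate estimation when data are censored and measured with error. \emph{Statist. Neerlandica} 71.
\bibitem[Cormode et~al.(2019)]{cormode} Cormode, G., Kulkarni, T. and Srivastava, D. (2019). Answering range queries under local differential privacy. \emph{Proc. VLDB Endow.} 12.
\bibitem[Dattner et~al.(2011)]{dattner} Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. \emph{Ann. Statist.} 39.
\bibitem[Delaigle et~al.(2009)]{dfc} Delaigle, A., Fan, J. and Carroll, R.~J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. \emph{J. Amer. Statist. Assoc.} 104.
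\bibitem[Donoho(1994)]{donoho} Donoho, D.~L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields} 99.
\bibitem[Duchi et~al.(2018)]{djw} Duchi, J.~C., Jordan, M.~I. and Wainwright, M.~J. (2018). Minimax optimal procedures for locally private estimation. \emph{J. Amer. Statist. Assoc.} 113.
\bibitem[Eg\'ea and Escobar-Bach(2023)]{egea} Eg\'ea, M. and Escobar-Bach, M. (2023). Local differential privacy in survival analysis using private failure indicators. arXiv:2311.01303.
\bibitem[Fan(1991)]{fan} Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19.
\bibitem[Hall and Lahiri(2008)]{hall} Hall, P. and Lahiri, S.~N. (2008). Estimation of distributions, moments and quantiles in deconvolution problems. \emph{Ann. Statist.} 36.
\bibitem[Hung and Yu(2025)]{hung} Hung, E.~K.~H. and Yu, Y. (2025). Optimal Cox regression under federated differential privacy: coefficients and cumulative hazards. arXiv:2508.19640.
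\bibitem[Korostelev(1993)]{kor} Korostelev, A.~P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Theory Probab. Appl.} 38.
\bibitem[Korostelev and Nussbaum(1999)]{kn} Korostelev, A. and Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. \emph{Bernoulli} 5.
\bibitem[Lepski(1990)]{lepski} Lepski, O.~V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\bibitem[Liu et~al.(2026)]{liu} Liu, Y., Chang, X. and Hu, Q. (2026). Sharp critical rates for locally private distribution estimation. arXiv:2611.01289.
\bibitem[Lounici and Nickl(2011)]{lounici} Lounici, K. and Nickl, R. (2011). Global uniform risk bounds for wavelet deconvolution estimators. \emph{Ann. Statist.} 39.
\bibitem[Stefanski and Carroll(1990)]{sc} Stefanski, L.~A. and Carroll, R.~J. (1990). Deconvoluting kernel density estimators. \emph{Statistics} 21.
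\bibitem[Stein(1993)]{stein} Stein, E.~M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\bibitem[Tsybakov(2009)]{tsy} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Warner(1965)]{warner} Warner, S.~L. (1965). Randomized response: a survey technique for eliminating evasive answer bias. \emph{J. Amer. Statist. Assoc.} 60.
\bibitem[Xiong et~al.(2026)]{xiong} Xiong, Y., Chen, L.-P. and Fan, L. (2026). De-biased distribution estimation for locally differential private survival data. arXiv:2610.14320.
\end{thebibliography}

\clearpage
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Sums and maxima over $k$ run over $1\le k<m$ unless indicated otherwise.

\section*{A. Proof of Theorem 1}

Define $\lambda_k=g^{-1}U_k^\top B_k^{-1}a_k$, with $\lambda_0=\lambda_1$ and $\lambda_m=\lambda_{m-1}$, and let $\Lambda_g(t)=\int_0^t\sum_{k=0}^m\chi_k\lambda_k$. Put $\omega_k=H(x_{k-1})-H(x_{k+1})$. The monotonicity of $H$, the bound $\int_0^1H\lambda\le1$ and the orthonormality of $U$ give
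\begin{equation}\label{basic}
\sum_k\omega_k\le2,\quad \sum_k|a_k|\lesssim1,\quad \eta\,\mathrm{Id}\preceq B_k\preceq\mathrm{Id},\quad
\sup_{x\in I_k}|B_k-H(x)\mathrm{Id}|\lesssim\omega_k .
\end{equation}
Until we reach the smoothing bias, implied constants depend only on $(\beta,\eta,\Delta,d,\chi)$. The mesh $g$ is admissible throughout, so $Ng\ge\log N\ge1$ and $\sigma_g\le\tau_g\le g$.

\medskip\noindent{\bf The empirical moments.}
Let
\[
\xi_k=\widehat a_k-a_k,\qquad \Gamma_k=\check B_k-B_k,\qquad \Xi_j=\sum_{k=1}^j\xi_{k,0},\qquad
W_g=\max_k\{|\xi_k|+|\Gamma_k|+|\Xi_k|\}.
\]
Each entry of $\xi_k$, $\Gamma_k$ or $\Xi_j$ is a centred average of $Dw(Y^*)$ or $\dhat\,Dw(Y^*)$. Here $w$ is an entry of $\chi_kU_k$ or $\Psi_k$, or $w=\sum_{k=1}^j\chi_k$. The derivative of the last function is supported in two cells. In all three cases, therefore, $\|w\|_1\lesssim1$ and $\|w^{(i)}\|_1\lesssim g^{1-i}$ for each fixed $i\ge1$. It follows that
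$|\widetilde w(u)|\lesssim(1+|u|)^{-1}(1+g|u|)^{-\beta-1}$.
Since $\beta>1/2$, Plancherel's identity and Assumption~\ref{as2} yield
\[
\|Dw\|_2^2\lesssim c_e^{-2}g^{1-2\beta},\qquad \sup_\R|Dw|\lesssim c_e^{-1}g^{-\beta}.
\]
The first bound, with $|\dhat|\le1/\kappa$ and the density bound $\bar f$, gives
\begin{equation}\label{second}
\E\bigl(|\xi_k|^2+|\Gamma_k|^2+\Xi_k^2\bigr)\lesssim\sigma_g^2 .
\end{equation}
By the second bound, each summand divided by $n$ is $O\{\sigma_g(n\bar fg)^{-1/2}\}$. This is $O(\sigma_g/\sqrt{\log N})$, because $n\bar f\ge N$. Bernstein's inequality and a union bound now give $\Pr(W_g>cy\tau_g)\lesssim mN^{-y}$ for a constant $c$ and all $y\ge1$. We have $m\le N$, and the values of $m$ in $\mathcal G$ sum to at most $2N$. Hence
\begin{equation}\label{max}
\E W_g^4\lesssim\tau_g^4,\qquad \Pr(W_g>3c\tau_g\text{ for some }g\in\mathcal G)\lesssim N^{-2}.
\end{equation}

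\noindent{\bf The stochastic error.}
Define the linear process
\[
Z(t)=\sum_k\Bigl(\frac1g\int_0^t\chi_kU_k\Bigr)^{\!\top}\xi_k .
\]
If $I_k\subset[0,t]$, the $k$th term is $\xi_{k,0}$. For $t\in[x_j,x_{j+1}]$ we thus have $|Z(t)|\lesssim|\Xi_{j-1}|+|\xi_j|+|\xi_{j+1}|$, where terms with indices outside $1,\dots,m-1$ are zero. So
\begin{equation}\label{Z}
\|Z\|\lesssim W_g,\qquad \E\sup_{[x_j,x_{j+1}]}|Z|\lesssim\sigma_g\quad(0\le j<m).
\end{equation}

Truncating eigenvalues is the Frobenius projection onto the convex set $\{\eta\,\mathrm{Id}\preceq B\preceq\mathrm{Id}\}$. Therefore $|\widehat B_k-B_k|\le|\Gamma_k|$. From
\[
\widehat B_k^{-1}\widehat a_k-B_k^{-1}a_k=\widehat B_k^{-1}\xi_k+(\widehat B_k^{-1}-B_k^{-1})a_k
\]
and \eqref{basic}, we obtain for $x\in I_k$
\[
\Bigl|g(\widehat\lambda_k-\lambda_k)(x)-\frac{U_k(x)^\top\xi_k}{H(x)}\Bigr|
\lesssim(|\Gamma_k|+\omega_k)|\xi_k|+|\Gamma_k||a_k| .
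\]
Multiply by $\chi_k/g$, integrate over $[0,t]$ and sum. The leading terms add up to
\[
\int_0^t\frac{Z'}{H}=\frac{Z(t)}{H(t)}-\int_{[0,t)}Z\,d\mu_H,
\]
where $\mu_H$ is the Stieltjes measure on $[0,1)$ of the left-continuous increasing function $1/H$. Its mass is at most $1/\eta$. Including the two boundary indices $k=0,m$, we get
\begin{equation}\label{lin}
\|\widehat\Lambda_g-\Lambda_g-Z/H\|\lesssim\mathrm{Rem}_g,
\end{equation}
where
\[
\mathrm{Rem}_g=\sum_k\bigl\{(|\Gamma_k|+\omega_k)|\xi_k|+|\Gamma_k||a_k|\bigr\}+|\xi_1|+|\xi_{m-1}|+\int|Z|\,d\mu_H .
\]
By \eqref{basic}, \eqref{second}, \eqref{Z} and the Cauchy--Schwarz inequality,
\begin{equation}\label{rem}
\mathrm{Rem}_g\lesssim W_g+W_g^2/g,\qquad \E\,\mathrm{Rem}_g\lesssim\sigma_g+\sigma_g^2/g\lesssim\sigma_g .
\end{equation}
The second bound has no logarithm, which will be essential in Section C. The first, together with \eqref{max}, lets us choose $c_*$ so that
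\begin{equation}\label{good}
\|\widehat\Lambda_g-\Lambda_g\|\le c_*\tau_g\quad\text{for all }g\in\mathcal G
\end{equation}
with probability $1-O(N^{-2})$.

\medskip\noindent{\bf The smoothing bias.}
Constants may now depend also on $(s,L)$. Since $\eta\le S\le1$ and $[S]_s\le L$, the derivatives of $S$ up to order $\ell$ are bounded and $[\Lambda]_s\lesssim1$. On $I_k$, the hazard is therefore within $O(g^{s-1})$ of a polynomial of degree at most $\ell-1\le d$. For $s=1$ this holds almost everywhere, with the zero polynomial. For fixed $H$, the linear map $\lambda\mapsto\lambda_k$ reproduces polynomials of degree $d$ and is uniformly bounded on $L^\infty(I_k)$. Hence $|\lambda_k-\lambda|\lesssim g^{s-1}$ on $I_k$.

Entry $0$ of the equation defining $\lambda_k$ reads $\int\chi_kH(\lambda_k-\lambda)=0$. Consequently
\[
\Bigl|\int\chi_k(\lambda_k-\lambda)\Bigr|
=\Bigl|\int\chi_k(\lambda_k-\lambda)\Bigl\{1-\frac{H}{H(x_k)}\Bigr\}\Bigr|\lesssim g^s\omega_k .
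\]
Now $\Lambda_g(t)-\Lambda(t)=\sum_{k=0}^m\int_0^t\chi_k(\lambda_k-\lambda)$. The last display covers all terms with $I_k\subset[0,t]$. At most four other terms are nonzero, and each is $O(g^s)$. Since $\sum_k\omega_k\le2$, there is a constant $c_b$ with
\begin{equation}\label{bias}
\|\Lambda_g-\Lambda\|\le c_bg^s .
\end{equation}

\noindent{\bf The selected mesh.}
The loss is at most $2$, so we may assume that $N$ is large and that \eqref{good} holds. Let $g_0=(\log N/N)^{1/(2s+2\beta-1)}$, which solves $g^s=\tau_g$. Let $g_*$ be the largest $g\in\mathcal G$ with $c_bg^s\le c_*\tau_g$, or $\min\mathcal G$ if there is none. Because $\min\mathcal G\asymp(\log N/N)^{1/(2\beta+1)}\le g_0$, we have $g_*\asymp g_0$ in both cases.

In the first case, $\|\widehat\Lambda_g-\Lambda\|\le2c_*\tau_g$ for all $g\le g_*$ in $\mathcal G$, so $g_*$ passes the test in \eqref{lep}. In the second case it passes trivially. Thus $\widehat g\ge g_*$, and
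\[
\|\widehat S-S\|\le2\|\widehat\Lambda_{\widehat g}-\Lambda\|\le2(5c_*\tau_{g_*}+c_bg_*^s)\lesssim g_0^s .
\]
This proves the theorem. \qed

\section*{B. Proof of Theorem 2}

For the Laplace release, $N=2n\kappa^2b/(1+b)^4$ and $\kappa=\tanh(\er/2)$. Since the budgets are bounded, $N\asymp N_*$. The upper bound follows from Theorem~\ref{th1} with $d=\max(2,\lceil s\rceil)$.

\medskip\noindent{\bf The alternatives.}
Fix $F\in C_c^\infty(-1,1)$ with $F'(0)=1$. For a small constant $h_*\le1/4$, put
\[
h=h_*\min\bigl[1,\{\log(3+N_*)/N_*\}^{1/(2s+3)}\bigr],\qquad M=\lfloor1/(2h)\rfloor .
\]
Then $\log M\gtrsim\log(3+N_*)$, with a constant independent of $h_*$. For $1\le j\le M$ let
\[
t_j=(2j-1)h,\qquad F_j(x)=h^{s+1}F\{(x-t_j)/h\},\qquad u_j=c_1(b^{-2}F_j-F_j''),
\]
and let $u_0=0$. As $b\ge\Delta/\bar\epsilon$, we can fix $c_1>0$ so that $|u_j|\le1/2$.

Put $H(t)=1-2c_0t$ with $c_0\le\min\{1/4,(1-\eta)/2\}$. Under $P_j$, let $T$ and $C$ be independent with hazards $c_0(1+u_j)/H$ and $c_0(1-u_j)/H$ on $[0,1)$. Place the remaining mass of $C$ at $1$ and that of $T$ at $\Delta+1$. The at-risk function is then $H$ for every $j$, and the event and censoring sub-densities on $[0,1)$ are $c_0(1\pm u_j)$.

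The cumulative hazard $\Lambda_j(t)=c_0\int_0^t(1+u_j)/H$, its derivatives up to order $\ell$, and $[\Lambda_j]_s$ are all $O(c_0)$, uniformly in $h$ and $b$. So $[S_j]_s=O(c_0)$. We fix $c_0$ small enough that every $P_j$ belongs to $\Pc$.

\medskip\noindent{\bf Separation and information.}
For $j\ge1$ and $k\ne j$, the increment of $\Lambda_j-\Lambda_k$ over $[t_j-h,t_j]$ is
\[
c_0\int_{t_j-h}^{t_j}\frac{u_j}{H}=-c_0c_1h^s\Bigl\{\frac1{H(t_j)}+O(h)\Bigr\}.
\]
Hence $\|S_j-S_k\|\gtrsim h^s$ when $h_*$ is small.

Since $f_e*(F_j-b^2F_j'')=F_j$, the released densities satisfy
\[
|q_j(y,z)-q_0(y,z)|=c_0c_1\kappa b^{-2}|F_j(y)|.
\]
Also $q_0(y,z)\ge p_0e^{-1/b}/(2b)\gtrsim1/b$ for $y\in[0,1]$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
\[
n\,\mathrm{KL}(q_j,q_0)\lesssim n\kappa^2b^{-3}h^{2s+3}\lesssim h_*^{2s+3}\log(3+N_*).
\]
For small $h_*$, the left side is at most $(\log M)/16$. We apply Theorem~2.5 of \citet{tsy}: if $M+1\ge3$ hypotheses are pairwise at distance at least $2\rho$, and their divergences from hypothesis $0$ are at most $(\log M)/16$, then every estimator has error at least $\rho$ with probability at least $1/4$ under one of them. Thus $\mathcal M_n\gtrsim h^s$. \qed

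\section*{C. Proof of Theorem 3}

The following lemma is a version, with smooth compactly supported functions, of the optimal recovery duality used by \citet{donoho}.

\begin{lemma}\label{rec}
We have $0<A_s<\infty$, and the following hold for every $\gamma>0$.
\begin{enumerate}
\item[(a)] There are $R\ge1$, a smooth $K$ supported in $[-R,R]$, and $B\ge0$ such that $B+\|K'\|_2\le A_s+\gamma$ and $|\int Kf-f(0)|\le B[f]_s$ for all $f$ on $[-R,R]$ with $[f]_s<\infty$.
\item[(b)] There is $F\in C_c^\infty(\R)$ with $\int F=0$, $\|F\|_2\le1$, $[F']_s\le1$ and $F'(0)\ge A_s-\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\|F\|_2\le1$ and $[F']_s\le1$. On each unit interval, $F$ is within $1$ of a Taylor polynomial of degree $\ell+1$. Equivalence of norms on polynomials then bounds $F,\dots,F^{(\ell+1)}$ by a constant depending only on $s$. So $A_s<\infty$, and positivity is clear.

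(a) Let $A(R)$ be the same supremum for functions on $[-R,R]$. The derivative bounds, the Arzel\`a--Ascoli theorem and Fatou's lemma give $\limsup_{R\to\infty}A(R)\le A_s$. Fix $R$ with $A(R)<A_s+\gamma$. By the Hahn--Banach theorem, the functional $(F,F)\mapsto F'(0)$ extends, with norm $A(R)$, to pairs $(F_1,F_2)$ under the seminorm $\max(\|F_1\|_2,[F_2']_s)$. This gives $k\in L^2[-R,R]$ and $B_0\ge0$ with
\[
\|k\|_2+B_0\le A(R),\qquad \Bigl|F'(0)-\int kF\Bigr|\le B_0[F']_s .
\]
Taking $F=1$ shows that $\int k=0$. Hence $K_0(x)=-\int_{-R}^xk$ is supported in $[-R,R]$ and $\int K_0F'=\int kF$. Convolve $K_0$ with a smooth kernel of width $\varepsilon$ and integral one whose moments of orders $1,\dots,\ell$ vanish. This enlarges $R$ by $\varepsilon$ and $B_0$ by $O(\varepsilon^s)$, and changes $\|K_0'\|_2$ by $o(1)$. Take $\varepsilon$ small.

(b) Start from a near maximizer and multiply it by $\zeta(x/\rho)$, where $\zeta$ is a smooth cutoff with values in $[0,1]$ that equals $1$ near $0$. By Leibniz's rule and the derivative bounds, the seminorm is at most $1+o(1)$ as $\rho\to\infty$. Next convolve with a narrow smooth probability density of compact support. This increases neither the $L^2$ norm nor the seminorm, and changes $F'(0)$ arbitrarily little. Then subtract $(\int F)\zeta(x/\rho')/(\rho'\int\zeta)$. As $\rho'\to\infty$, this changes all three quantities by $o(1)$. Finally multiply by a constant close to $1$.
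\end{proof}

For $V>0$ define
\[
h(V)=\Bigl\{\frac{2V\log n}{(2s+3)L^2n}\Bigr\}^{1/(2s+3)},
\]
so that $\psi_n(P)=A_sL\,h(V(P))^s$. Constants may now depend on the budgets and on $\gamma$.

\subsection*{Proof of part (i)}

All bounds in this part are uniform over $\Pc$. It suffices to obtain the upper limit $1+\gamma/A_s$ for each fixed $\gamma>0$, since we can then let $\gamma$ tend to zero slowly with $n$. Take $K,B,R$ from Lemma~\ref{rec}(a), and write $\Ks_hf(t)=\int K(u)f(t+hu)\,du$.

\medskip\noindent{\bf An undersmoothed pilot.}
Let $h_0=h(1)$. Use \eqref{est} with $d=\max(2,\lceil s\rceil)$ and $m=\lceil h_0^{-1}(\log n)^{1/6}\rceil$. Then
\begin{equation}\label{orders}
g^s=o(h_0^s),\qquad \sigma_g\asymp h_0^s(\log n)^{-1/4},\qquad \tau_g\asymp h_0^s(\log n)^{1/4}.
\end{equation}
Since $s>1$, this mesh is admissible for large $n$. By \eqref{max}--\eqref{rem} and \eqref{bias}, $\E\|\widehat\Lambda_g-\Lambda\|^2\lesssim\tau_g^2$, and the same holds for $\widehat S_g-S$. Moreover,
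\[
\widehat S_g-S=-S(\widehat\Lambda_g-\Lambda)+O(\|\widehat\Lambda_g-\Lambda\|^2),\qquad S/H=1/G .
\]
So \eqref{lin}, \eqref{rem} and \eqref{bias} give
\begin{equation}\label{pilot}
\E\|\widehat S_g-S+Z/G\|\lesssim g^s+\sigma_g+\tau_g^2=o(h_0^s).
\end{equation}

\noindent{\bf The bandwidth and the estimator.}
The function $v$ is Lipschitz and integrable. On $[0,1]$ it lies between positive constants $v_-$ and $v_+$ determined by the release. Put $V_-=b^4\eta^2v_-$ and $V_+=b^4v_+/\eta^2$, and define
\[
V_g=b^4\max_k\frac{v(x_k)S(x_k)^2}{(B_k)_{00}^2}\in[V_-,V_+].
\]
We have $H(x_{k+1})\le(B_k)_{00}\le H(x_{k-1})$. Therefore
\begin{equation}\label{Vg}
V_g\le\{1+O(g)\}V(P),\qquad \frac{b^4v(t)}{G(t)^2}\le\{1+O(g)\}V_g\quad(0\le t\le1-2g).
\end{equation}
For the second inequality, use the index $k$ with $x_{k-2}<t\le x_{k-1}$.

Let $\widehat v_k=(ng)^{-1}\sum_i\dhat_i^{\,2}\chi_k(Y_i^*)$. Let $\widehat V$ be $b^4\max_k\widehat v_k\widehat S_g(x_k)^2/(\widehat B_k)_{00}^2$, truncated to $[V_-,V_+]$. As an estimator of $v(x_k)$, each $\widehat v_k$ has bias $O(g)$ and variance $O\{1/(ng)\}$. Summing these variances over $k$ and using \eqref{max}, we find
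\begin{equation}\label{Vhat}
\E(\widehat V-V_g)^2\lesssim g^2+(ng^2)^{-1}+\tau_g^2=O(n^{-c})
\end{equation}
for some $c>0$. Put $\widehat h=h(\widehat V)$, $h=h(V_g)$ and $\mathcal T_n=[2Rh(V_+),\,1-2Rh(V_+)]$. Define
\[
\widehat S^\sharp=\Ks_{\widehat h}\widehat S_g\ \text{ on }\mathcal T_n,\qquad
\widehat S^\sharp=\widehat S_g\ \text{ on }[0,1]\setminus\mathcal T_n .
\]

\noindent{\bf The negligible terms.}
The set $[0,1]\setminus\mathcal T_n$ meets $O\{(\log n)^{1/6}\}$ cells. By \eqref{Z}, \eqref{orders} and \eqref{pilot}, the expected maximal error there is $O\{(\log n)^{1/6}\sigma_g\}+o(h_0^s)=o(h_0^s)$.

On $\mathcal T_n$ we have
\[
|\widehat S^\sharp-S|\le BL\widehat h^s+|\Ks_h(\widehat S_g-S)|+O\bigl(|\widehat V-V_g|\,\|\widehat S_g-S\|\bigr).
\]
By \eqref{Vhat}, the first and third terms together have expectation $\{B+o(1)\}Lh^s$. By \eqref{pilot}, we may replace the second by $|\Ks_h(Z/G)|$. Let $\mu_G$ be the Stieltjes measure of $1/G$ on $[0,1)$. For $t\in\mathcal T_n$,
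\[
\Bigl|\Ks_h(Z/G)(t)-\frac{\Ks_hZ(t)}{G(t)}\Bigr|
\lesssim\frac1h\int_0^1|Z(x)|\,\mu_G([x-Rh,x+Rh])\,dx .
\]
The right side does not depend on $t$. By \eqref{Z} and Fubini's theorem, its expectation is $O(\sigma_g)=o(h_0^s)$. Thus
\begin{equation}\label{reduce}
\E\|\widehat S^\sharp-S\|\le\{B+o(1)\}Lh^s+\E\sup_{\mathcal T_n}\frac{|\Ks_hZ|}{G}.
\end{equation}

Take a grid in $\mathcal T_n$ that contains the right endpoint, has spacing at most $h/\log n$, and has $J\asymp h^{-1}\log n$ points. Moving $t$ to the next grid point on its right cannot decrease $1/G(t)$. It changes $\Ks_hZ(t)$ by $O(\|Z\|/\log n)$, whose expectation is $O(\tau_g/\log n)=o(h_0^s)$. We may therefore restrict the supremum in \eqref{reduce} to the grid.

\medskip\noindent{\bf The leading stochastic term.}
Let $\mathbb G(w)$ be the centred sample average of $\dhat\,(w-b^2w'')(Y^*)$. Define
\[
\phi_t(x)=\int_{(x-t)/h}^\infty K,\qquad
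\Pi f=\sum_{k\in\mathbb Z}\chi_kU_k^\top\,\frac1g\int f\chi_kU_k,\qquad w_t=\Pi\phi_t .
\]
The function $\phi_t$ equals $1$ to the left of $t-Rh$ and $0$ to the right of $t+Rh$. Since $\Ks_hZ(t)=\int_0^1\phi_tZ'$ and $g=o(h)$, for $t\in\mathcal T_n$ we have
\[
\Ks_hZ(t)=\mathbb G(w_t)-\mathbb G\Bigl(\sum_{k=-\infty}^0\chi_k\Bigr).
\]
The last term does not depend on $t$ and has variance $O(\sigma_g^2)$, so it is negligible.

The operator $\Pi$ reproduces quadratics, and $|(\Pi f)''(x)|\lesssim g^{-2}\sup_{|y-x|\le2g}|f(y)|$. Apply this to $\phi_t$ minus its quadratic Taylor polynomial at $x$. Since $w_t$ is bounded, we obtain
\[
(w_t-b^2w_t'')(x)=b^2h^{-2}K'\Bigl(\frac{x-t}h\Bigr)+O(gh^{-3})\,I(|x-t|\le2Rh)+O(1).
\]
Hence $\int v\,(w_t-b^2w_t'')^2=\{1+o(1)\}b^4v(t)h^{-3}\|K'\|_2^2$. By \eqref{Vg}, the average $\mathbb G(w_t)/G(t)$ has variance at most $\{1+o(1)\}V_g\|K'\|_2^2/(nh^3)$, and its summands are $O(h^{-2})$.

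We use the maximal form of Bernstein's inequality \citep[Chapter~2]{blm}. For $J$ averages of $n$ independent centred summands bounded by $\bar B$, each average having variance at most $\sigma^2$, the expected maximal absolute value is at most $\sigma\sqrt{2\log(2J)}+\bar B\log(2J)/n$. Here $\log(2J)\sim(\log n)/(2s+3)$ and $h^{-2}(\log n)/n=o(h^s)$. The last term of \eqref{reduce} is therefore at most
\[
\{1+o(1)\}\|K'\|_2\Bigl\{\frac{2V_g\log n}{(2s+3)nh^3}\Bigr\}^{1/2}=\{\|K'\|_2+o(1)\}Lh^s .
\]
Lemma~\ref{rec}(a) and \eqref{Vg} now give $\E\|\widehat S^\sharp-S\|\le\{1+\gamma/A_s+o(1)\}\psi_n(P)$. \qed

\subsection*{Proof of part (ii)}

We use many perturbations with independent signs, as in \citet{kor} and \citet{kn}. To reach the constant $V$, we perturb the event and censoring laws together. Take $\mathcal U$ open, and fix $V_1\in(0,V(P_0))$ and a small $\gamma>0$.

\medskip\noindent{\bf A regular centre.}
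We first find $P\in\mathcal U$ and a closed interval $J\subset(0,1)$ with the following properties:
\begin{itemize}
\item $[S]_s<L$ and $H(1)>\eta$;
\item on $J$, $S$ is a polynomial of degree at most $\ell$, $G$ is affine, and $S',G'<0$;
\item on $J$, $b^4v/G^2\ge V_1$.
\end{itemize}
Note that $v$ and $G$ depend continuously on $P$, in supremum norm, under total variation.

Choose $c\in(0,1-\sqrt\eta)$. Mix each of the laws of $T$ and $C$ under $P_0$, with a small weight, with a law of density $c$ on $[0,1]$. The remaining mass of that law is at $\Delta+1$ for $T$ and at $\Delta$ for $C$. Affine functions have zero seminorm because $s>1$, so now $[S]_s<L$. The Cauchy--Schwarz inequality gives $H(1)>\eta$. Also $S'$ is bounded above by a negative constant, and $C$ charges every subinterval of $[0,1]$.

Choose $t_0\in(0,1]$ with $b^4v(t_0)/G(t_0)^2>V_1$, and let $J=[t_0-2\varepsilon,t_0-\varepsilon]$. Spread the mass of $C$ in $J$ uniformly over $J$. This mass tends to zero with $\varepsilon$. Replace $S^{(\ell)}(x)$ by $S^{(\ell)}(\pi(x))$, where $\pi(x)$ is the length of $[0,x]\setminus J$. Keep the lower derivatives at $0$, and rescale the mass of $T$ beyond $1$. Since $\pi$ is $1$-Lipschitz, $[S]_s$ does not increase. As $\varepsilon\to0$, the new $S$ converges to the old one in $C^1[0,1]$. By the left continuity of $G$, all three properties hold for small $\varepsilon$.

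\medskip\noindent{\bf The perturbations.}
Take $F$ from Lemma~\ref{rec}(b), with support in $[-R,R]$. Let $h=h((1-\gamma)V_1)$ and
\[
F_j(x)=Lh^{s+1}F\{(x-t_j)/h\},\qquad J_j=[t_j-Rh,\,t_j+Rh].
\]
Place $M\asymp1/h$ such intervals in the middle third of $J$, with gaps $R'h$, where $(R')^{s-\ell}\ge2\sup|F^{(\ell+1)}|$.

Write $Q_l(z)=\Pr(\delta^*=z\mid\delta=l)$ and $\alpha_{jz}=Q_1(z)G+\varrho_jQ_0(z)S$. Choose the number $\varrho_j$ so that
\begin{equation}\label{lf}
\alpha_{jz}(t_j)=G(t_j)\,\dhat(z)\,q(t_j,z)/v(t_j),\qquad z=0,1 .
\end{equation}
To see that this is possible, regard functions of $z$ as vectors in $\R^2$. Both the right side and $G(t_j)Q_1$ have inner product $G(t_j)$ with $\dhat(\cdot)$, and $Q_0$ spans the orthogonal complement of $\dhat(\cdot)$. The numbers $\varrho_j$ are uniformly bounded. For $\theta\in\{-1,1\}^M$ define $P_\theta$ by
\[
S_\theta=S+\sum_j\theta_jF_j',\qquad G_\theta=G+\sum_j\theta_j\varrho_jF_j' .
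\]
Since $F_j''=O(h^{s-1})=o(1)$, these are survivor functions for large $n$, and $P_\theta\to P$ in total variation uniformly in $\theta$. The value $H(1)$ is unchanged.

The gaps ensure that $[\sum_j\theta_jF_j']_s\le L$. The H\"older inequality for $S_\theta$ thus holds at any two points of $J$, where $S^{(\ell)}$ is constant. It also holds at any two points outside the middle third of $J$. Any other pair is at distance at least $|J|/3$, and there it follows from $[S]_s<L$ and $\sup|F_j^{(\ell+1)}|\to0$. Hence all $P_\theta$ lie in $\mathcal U$ for large $n$.

\medskip\noindent{\bf The released densities.}
The law of $(Y,\delta)$ changes only on the intervals $J_j$. On $J_j$ its sub-densities are
\begin{align*}
-G_\theta S_\theta'&=-GS'-\varrho_jF_j'F_j''-\theta_j(GF_j''+\varrho_jS'F_j'),\\
-S_\theta G_\theta'&=-SG'-\varrho_jF_j'F_j''-\theta_j(\varrho_jSF_j''+G'F_j').
\end{align*}
The quadratic terms do not depend on $\theta$. So the released density is exactly $q_\theta=\bar q+\sum_j\theta_j\dot q_j$, with $\bar q$ and $\dot q_j$ free of $\theta$. Because $Y$ is bounded, $q(y,z)\asymp f_e(y)$. Because $\sum_j\|F_j'F_j''\|_1\to0$, we have $\bar q/q\to1$ uniformly.

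For polynomials $\pi_0,\pi_1$ that depend on $(j,z)$ and have bounded coefficients, we can write
\[
\dot q_j(\cdot,z)=-f_e*\{(\alpha_{jz}F_j)''+(\pi_1F_j)'+\pi_0F_j\}.
\]
Using $f_e*w''=b^{-2}(f_e*w-w)$, this becomes
\[
\dot q_j(y,z)=b^{-2}(\alpha_{jz}F_j)(y)-\int\bigl\{f_e(y-x)(b^{-2}\alpha_{jz}+\pi_0)(x)+f_e'(y-x)\pi_1(x)\bigr\}F_j(x)\,dx .
\]
The expression in braces is bounded. If $y\notin J_j$, it is smooth in $x\in J_j$ with derivative $O\{f_e(y)\}$. Since $\int F_j=0$, it follows that
\begin{equation}\label{local}
\dot q_j(y,z)=
\begin{cases}
b^{-2}\alpha_{jz}(t_j)F_j(y)+O(h^{s+2}),&y\in J_j,\\
O(h^{s+3})f_e(y),&y\notin J_j .
\end{cases}
\end{equation}
Let $n'=n+n^{2/3}$. By \eqref{lf}, $\sum_z\alpha_{jz}(t_j)^2/q(t_j,z)=G(t_j)^2/v(t_j)\le b^4/V_1$. Hence, uniformly in $j$,
\begin{equation}\label{info}
\mathcal I_j:=n'\sum_z\int_{J_j}\frac{\dot q_j^{\,2}}{\bar q}
\le\{1+o(1)\}\frac{nL^2h^{2s+3}}{V_1}=2\{1-\gamma+o(1)\}\log M .
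\end{equation}

\noindent{\bf The signs cannot all be recovered.}
Give $\theta$ the uniform prior. A Poisson process with intensity $n'q_\theta$ has at least $n$ points with probability tending to one, and $n$ of its points chosen at random form a sample from $q_\theta$. It is thus enough to show that $\theta$ cannot be recovered from this process.

Replace $q_\theta$ by $q_\theta^\circ=\bar q+\sum_j\theta_j\dot q_jI(y\in J_j)$. By \eqref{local}, $|q_\theta-q_\theta^\circ|\lesssim h^{s+2}f_e$. The squared Hellinger distance between the two Poisson processes is at most
\[
n'\sum_z\int\bigl(\sqrt{q_\theta}-\sqrt{q_\theta^\circ}\bigr)^2\lesssim nh^{2s+4}\to0 .
\]
Under the intensity $n'q_\theta^\circ$, the restrictions of the process to the sets $J_j\times\{0,1\}$ are independent. The $j$th restriction depends only on $\theta_j$, and the rest of the process does not depend on $\theta$.

Put $u=\dot q_j/\bar q$, which is $O(h^{s+1})$ on $J_j\times\{0,1\}$. Let $\mathcal L_\pm$ be the likelihood ratios of the $j$th restriction for $\theta_j=\pm1$, relative to the intensity $n'\bar q$. Under that intensity, $\log\mathcal L_\pm$ has mean
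\[
n'\sum_z\int_{J_j}\{\log(1\pm u)\mp u\}\,\bar q=-\{1+o(1)\}\mathcal I_j/2
\]
and variance $\{1+o(1)\}\mathcal I_j$. By \eqref{info} and Chebyshev's inequality, $\min(\mathcal L_+,\mathcal L_-)\ge M^{-1+\gamma/2}$ with probability at least $1/2$ for large $n$. The Bayes error for $\theta_j$ is therefore
\[
\tfrac12\E\min(\mathcal L_+,\mathcal L_-)\ge\tfrac14M^{-1+\gamma/2}.
\]
By independence, any rule recovers all the signs with probability at most $(1-\frac14M^{-1+\gamma/2})^M$, which tends to zero. The same conclusion follows for the original sample.

Given $\widetilde S$, estimate $\theta_j$ by the sign of $\widetilde S(t_j)-S(t_j)$. One wrong sign forces $\|\widetilde S-S_\theta\|\ge Lh^sF'(0)$. Hence
\[
\inf_{\widetilde S}\sup_{P\in\mathcal U}\E_P\|\widetilde S-S\|\ge\{1-o(1)\}(A_s-\gamma)L\,h((1-\gamma)V_1)^s .
\]
Let $\gamma\downarrow0$ and $V_1\uparrow V(P_0)$ to obtain (ii). The last assertion of the theorem follows from (i), (ii) and $\sup_\Pc V\le V_+<\infty$. \qed

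\section*{D. Proof of Proposition 1}

We add a classical oscillating singularity to the Laplace density. Let $a\in C_c^\infty(-1,1)$ equal $1$ near $0$, and put
\[
w(x)=a(x)\cos(x^{-k})I(x>0),\qquad f_e(x)\propto e^{-|x|/b}+\gamma w(x),\qquad b=2\Delta/\et .
\]
For small $\gamma>0$, the factor $1+\gamma w(x)e^{|x|/b}$ lies in $[e^{-\et/4},e^{\et/4}]$. Then $f_e(x)\le e^{\et}f_e(x')$ whenever $|x-x'|\le\Delta$, which is the privacy claim.

The function $\Omega(u)=\int e^{\mathrm iux}w(x)\,dx$ is entire. Its imaginary part on $\R$ is real analytic, and is not identically zero because $w$ is not even. It therefore has countably many zeros. Now $\varphi_e(u)$ is proportional to $2b/(1+b^2u^2)+\gamma\Omega(u)$. It can vanish only at one of those zeros, and each zero excludes at most one value of $\gamma$. Choose a small $\gamma$ for which $\varphi_e$ never vanishes.

For $u>0$ put $\omega=u^{k/(k+1)}$. A change of variable gives
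\[
\Omega(u)=\frac12u^{-1/(k+1)}\sum_\pm\int_0^\infty a(u^{-1/(k+1)}y)\,e^{\mathrm i\omega(y\pm y^{-k})}\,dy .
\]
Both phases have monotone derivatives. The phase $y-y^{-k}$ has derivative at least $1$, and $y+y^{-k}$ has a single critical point, which is nondegenerate. Isolate this point with a fixed smooth cutoff. By stationary phase, it contributes a term of modulus $\{c+o(1)\}\omega^{-1/2}$ with $c>0$. On the remaining intervals the phase derivatives are monotone and bounded away from zero, and the amplitudes have uniformly bounded size and variation. Van der Corput's lemma bounds these contributions by $O(1/\omega)$; see \citet[Chapter~VIII, \S1]{stein} for both estimates.

Thus $|\Omega(u)|\asymp|u|^{-\beta}$ as $|u|\to\infty$, with $\beta=(k+2)/(2k+2)$. This dominates the Laplace term. Since $\varphi_e$ is continuous and has no zeros, Assumption~\ref{as2} follows, and Theorem~\ref{th1} gives the stated rate. \qed

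\end{document}
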